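# An Explicit Descent Method for Finding Efficient Solutions of Convex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Explicit descent methods for convex vector optimization are known to reach weakly efficient solutions, which may still be improvable in all objectives but one. In this paper, a proximal gradient scheme is proposed in which every iterate dominates the previous one and the whole sequence converges to an *efficient* solution. The objective $F:\mathbb{R}^n\to\overline{\mathbb{R}}^m$ is the sum of a continuously differentiable convex function and a closed convex one, ordered by any closed, convex, pointed cone with nonempty interior. It is assumed that the starting point is not weakly efficient and, as usual, that some point dominates all the iterates. Strict convexity, Lipschitz continuity and constraint qualifications at later iterates are not needed. The new device is a sequence of at most $n$ short uphill steps that ends at a point whose level set has a known affine hull. For subanalytic data and a bounded initial level set, the values generated by a randomized cutting-plane variant almost surely converge linearly in the number of evaluations. Finally, for $m\ge2$ and $n\ge3$, no deterministic first-order descent method can reach efficient solutions on all such problems if it stays in the span of the gradients, or if weakly efficient starting points are allowed.

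**2010 Mathematics Subject Classification:** 90C29, 90C25, 90C60, 65K05

**Keywords:** Descent method, Efficient solution, Facial reduction, Full convergence, Vector optimization.

## 1 Introduction

Over the last twenty-five years, many algorithms of scalar optimization have been carried over to the problem

$$\min_{\mathcal K}\ F(x):=G(x)+H(x)\qquad\text{subject to}\quad x\in\mathbb{R}^n. \tag{1}$$

Here the order $\preceq$ is induced by a closed, convex and pointed cone $\mathcal K\subset\mathbb{R}^m$ with nonempty interior, $G$ is $\mathcal K$-convex and continuously differentiable, and $H$ is $\mathcal K$-convex and possibly nonsmooth. A point $\bar x$ is *efficient* (Pareto optimal when $\mathcal K=\mathbb{R}^m_+$) if $F(x)\preceq F(\bar x)$ implies $F(x)=F(\bar x)$. It is *weakly efficient* if no $x$ satisfies $F(x)\prec F(\bar x)$. A *descent method* is one whose iterates satisfy

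$$F(x^{k+1})\preceq F(x^k),\qquad\forall k\in\mathbb N. \tag{2}$$

Thus no objective is ever sacrificed for another. We call a method *explicit* if it accesses $G$ only by evaluating $G$ and its Jacobian $J_G$, so that its subproblems involve only $H$, $\mathcal K$ and affine models of $G$.

The steepest descent method was introduced for multiobjective problems in [8] and for general cones in [9]. Conjugate gradient and proximal gradient versions appeared in [15] and [19]. In [2], Bello-Cruz, Melo and Serra extended the line-search of [1] to problem (1). They proved convergence of the whole sequence without Lipschitz continuity of $J_G$, provided that

$$\Omega:=\{x\in\mathbb{R}^n\mid F(x)\preceq F(x^k),\ \forall k\in\mathbb N\}\neq\emptyset. \tag{3}$$

Recent work covers weakly smooth objectives [16] and general rules for combining gradients [12]. Unless strict convexity is added, these results yield only weak efficiency, and the loss is real. For $F(x)=(x_1^2,\,x_1^2+x_2^2)$ and $\mathcal K=\mathbb{R}^2_+$, the only efficient point is the origin. The steepest descent direction is $(-2x_1,0)$, so the method misses the origin from every start with $x_2\ne0$.

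Few results go further. Bonnel, Iusem and Svaiter [4] exhibit a vector proximal point method whose limit is efficient. It is implicit: each step minimizes a regularized scalarization of $F$ itself over the level set $\{u\mid F(u)\preceq F(x^k)\}$. Quinton and Rey [18] prove that the values of an explicit method converge to an efficient value. They assume, among other things, that the Jacobian is Lipschitz and that the weights generated along the run stay bounded, and their constant stepsize does not enforce (2). Hu and Yu [13] strengthen Pareto stationarity when the objectives depend on different groups of variables. To our knowledge, no explicit descent method was known to reach efficient solutions of general convex problems.

The difficulty comes from (2). Without it, one could minimize a strictly monotone scalarization over the initial level set, which is an ordinary convex program. Under (2), each accepted iterate confines all later ones to its level set. The method may have to pass through weakly efficient points, where this set has no Slater point. The set may then be a segment of unknown direction, and finitely many evaluations need not reveal a second point of it.

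The main goal of this paper is to overcome this obstacle in the setting of [2]. We prove the following results, all in exact arithmetic.

1. There is a deterministic explicit descent method that converges to an efficient solution whenever $x^0$ is not weakly efficient and (3) holds. The values converge as well, and each iteration takes finitely many evaluations (Theorem 4.2).
2. Suppose that the initial level set lies in a known ball. In a cutting-plane variant, an iterate produced after $N$ evaluations has error $\mathcal O(e^{-N/(34n)})$ in all objectives. For globally subanalytic data and randomized parameters, a linear rate almost surely holds at all times, and not only when an iterate is produced (Theorem 4.4).
3. For deterministic first-order descent methods with $m,n\ge2$, the condition on $x^0$ cannot be dropped. Any such method with the guarantee in item 1 needs more than $n$ evaluations to reach a fixed accuracy on some problem and, if $n\ge3$, must leave the span of the observed gradients (Theorem 5.2).

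The key observation is that a direction along which the model of $F$ does not increase may fail to be a descent direction, whereas $F$ never decreases along the *opposite* direction. After at most $n$ short steps of this kind, the visited points span the level set of the last one. This plays the role of facial reduction [5, 14], but uses only Jacobians, because the point is allowed to move.

**Organization of the paper.** Section 2 fixes the notation and collects auxiliary facts. Section 3 develops the two procedures on which the method rests. Section 4 states the method and studies its convergence and complexity. Section 5 proves the impossibility results, and Section 6 discusses what remains open.

## 2 Notation and Basic Results

We write $a\preceq b$ if $b-a\in\mathcal K$ and $a\prec b$ if $b-a\in\operatorname{int}(\mathcal K)$. The closed ball is denoted by $B(x,r)$, the projection onto a closed convex set $X$ by $\Pi_X$, and the canonical basis of $\mathbb{R}^n$ by $e_1,\dots,e_n$. For a simplex $\Sigma$ of any dimension, $b(\Sigma)$ is its barycenter and $r(\Sigma)>0$ is the distance from $b(\Sigma)$ to its relative boundary. If $\Sigma$ is a point, we set $r(\Sigma)=1$.

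As in [2], $C$ is a compact set of unit vectors that generates the dual cone $\mathcal K^*$, so that $a\preceq b$ if and only if $\langle a-b,w\rangle\le0$ for all $w\in C$. Throughout, $G:\mathbb{R}^n\to\mathbb{R}^m$ is $\mathcal K$-convex and continuously differentiable. The function $H:\mathbb{R}^n\to\overline{\mathbb{R}}^m:=\mathbb{R}^m\cup\{+\infty_{\mathcal K}\}$ is proper, $\mathcal K$-convex and closed. By closed we mean that $\langle H(\cdot),w\rangle$, taken to be $+\infty$ outside $\operatorname{dom}(H)$, is lower semicontinuous for every $w\in C$. The same then holds for every nonzero $w\in\mathcal K^*$.

The model of $F$ at $x\in\mathbb{R}^n$ is the $\mathcal K$-convex function
$$F_x(u):=G(x)+J_G(x)(u-x)+H(u).$$
By the gradient inequality,

$$F_x(x)=F(x),\qquad F_x(u)\preceq F(u),\quad\forall u\in\operatorname{dom}(F). \tag{4}$$

For $x\in\operatorname{dom}(F)$, define the closed convex sets
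$$L(x):=\{u\mid F(u)\preceq F(x)\},\qquad M(x):=\{u\mid F_x(u)\preceq F(x)\}.$$
Then $L(x)\subset M(x)$, and $L(u)\subset L(x)$ for every $u\in L(x)$.

Since $\mathcal K$ is pointed, we can fix a unit vector $\bar w\in\operatorname{int}(\mathcal K^*)$ and $\kappa>0$ such that $\|a\|\le\kappa\langle a,\bar w\rangle$ for all $a\in\mathcal K$. Set
$$f(x):=\langle F(x),\bar w\rangle,\qquad \Delta(x):=f(x)-\inf_{u\in L(x)}f(u).$$
The function $f$ need not be bounded below on $\mathbb{R}^n$. The gap $\Delta$ is the value of the classical efficiency test; see [3]. The next lemma is immediate from the choice of $\kappa$.

**Lemma 2.1** *For $x\in\operatorname{dom}(F)$ and $u\in L(x)$,*
$$\|F(x)-F(u)\|\le\kappa\,(f(x)-f(u))\le\kappa\,\Delta(x).$$
*Moreover, $x$ is efficient if and only if $\Delta(x)=0$.*

The remaining facts are used only for the complexity estimates.

**Lemma 2.2** ([10]) *A closed half-space whose boundary passes through the centroid of a convex body contains a fraction of its volume between $1/e$ and $1-1/e$.*

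*Globally subanalytic* sets and functions include the semialgebraic ones and the restrictions to closed balls of real analytic functions on $\mathbb{R}^n$. We use the following standard properties; see [7] and [6, Chapter 5].

- Any set or function defined from globally subanalytic ones by a first-order formula is globally subanalytic.
- In $\mathbb{R}^p$, the boundary of such a set and the closure of the discontinuity set of such a function have dimension less than $p$.
- A positive globally subanalytic function $h$ on $(0,1)$ satisfies $h(u)\ge u^\nu$ for some $\nu>0$ and all small $u$.
- The $u$-neighborhood of a bounded globally subanalytic set of dimension less than $p$ has volume $\mathcal O(u)$ as $u\downarrow0$.

**Lemma 2.3** *Let $D\subset\mathbb{R}^p$ be bounded and let $g:D\to(0,+\infty)$ be globally subanalytic. Then there are $c,\gamma>0$ such that $\operatorname{vol}\{a\in D\mid g(a)<t\}\le c\,t^\gamma$ for all $t\in(0,1]$.*

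*Proof.* Let $Z$ be a nonempty compact globally subanalytic set of dimension less than $p$ containing the boundary of $D$ and the discontinuities of $g$. For $u>0$, the set $D_u:=\{a\in D\mid\operatorname{dist}(a,Z)\ge u\}$ is compact and $g$ is continuous on it. Hence $h(u):=\min(\{1\}\cup g(D_u))$ is positive and globally subanalytic, so $h(u)\ge u^\nu$ for small $u$. For such $u$, the set $\{g<u^\nu\}$ lies in the $u$-neighborhood of $Z$. This proves the bound with $\gamma=1/\nu$ for small $t$. Enlarging $c$ gives it on $(0,1]$. ■

## 3 The Ascent and Proximal Gradient Procedures

The method will keep, together with each iterate, the following certificate.

**Definition 3.1** *A frame for $x\in\operatorname{dom}(F)$ is a simplex $\Sigma$ such that $\Sigma\subset L(x)\subset\operatorname{aff}(\Sigma)$.*

A frame provides the affine hull of $L(x)$ and a point $b(\Sigma)$ of its relative interior. We show first how frames are obtained, and then how they are used to optimize over $L(x)$.

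**Lemma 3.2** *If $x\in\operatorname{dom}(F)$ is not weakly efficient, then a frame for $x$ can be computed with finitely many evaluations of $G$ and $J_G$.*

*Proof.* We start with the usual proximal gradient step [2, 19]. The closed convex function $\psi(u):=\max_{w\in C}\langle F_x(u)-F(x),w\rangle$ vanishes at $x$ and, by (4), is negative somewhere. Hence the minimizer $p$ of $\psi+\frac12\|\cdot-x\|^2$ satisfies $\psi(p)<0$. Since
$$\max_{w\in C}\langle F(x+t(p-x))-F(x),w\rangle\le t\psi(p)+o(t)\qquad\text{as }t\downarrow0,$$
backtracking yields $y$ with $F(y)\prec F(x)$.

Take a simplex $\Sigma'\subset\operatorname{dom}(H)$ with the same affine hull as $\operatorname{dom}(H)$. For each vertex $v$ of $\Sigma'$ and all small $t>0$,
$$F((1-t)y+tv)\preceq F(y)+t(F(v)-F(y))\prec F(x).$$
A second backtracking therefore gives the frame $(1-t)y+t\Sigma'$. ■

This argument is unavailable at weakly efficient points. It will be replaced by the next inequality, which needs no control of the curvature of $G$.

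**Lemma 3.3** *Let $x\in\operatorname{dom}(F)$, $u\in M(x)$ and $t>0$. If $z:=x-t(u-x)\in\operatorname{dom}(F)$, then $F(x)\preceq F(z)$.*

*Proof.* Since $(1+t)x=z+tu$, the $\mathcal K$-convexity of $F_x$ and (4) give
$$(1+t)F(x)=(1+t)F_x(x)\preceq F_x(z)+tF_x(u)\preceq F(z)+tF(x).\qquad■$$

---

**Ascent Procedure**

**Step 0.** Input an affine set $A$, a point $z^0\in A$ and $s>0$. Set $j=0$.

**Step 1.** Evaluate $G$ and $J_G$ at $z^j$. Let $V_j:=\operatorname{span}\{z^i-z^0\mid i\le j\}$, and compute the projections onto $M(z^j)\cap A$ of the $2n$ points $z^j\pm\Pi_{V_j^\perp}(e_i)$, $i=1,\dots,n$.

**Step 2.** If all these projections equal $z^j$, stop and output $z^j$ and $\operatorname{conv}\{z^0,\dots,z^j\}$. Otherwise, let $u$ be the first one that differs from $z^j$, and set
$$z^{j+1}:=z^j-s\,\frac{u-z^j}{\|u-z^j\|}.$$
Set $j\leftarrow j+1$ and return to Step 1.

**end**

---

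We denote the output by $\mathrm{Asc}(A,z^0,s)$. The projections involve $G$ only through $J_G(z^j)$. When $\mathcal K$ and $H$ are polyhedral, they are quadratic programs.

**Proposition 3.4** *Assume that every $z\in A\cap B(z^0,ns)$ belongs to $\operatorname{dom}(F)$ and satisfies $L(z)\subset A$. Then the ascent procedure stops with $j\le n$. It outputs a point of $A\cap B(z^0,ns)$ and a frame for that point.*

*Proof.* Suppose that the procedure does not stop at index $j$, and that $u\ne z^j$ is the projection of $z^j+d$, where $d\in V_j^\perp$. Since $z^j\in M(z^j)\cap A$, the characterization of the projection gives
$$\langle d,u-z^j\rangle\ge\|u-z^j\|^2>0.$$
Thus $u-z^j\notin V_j$, and $\dim V_{j+1}=\dim V_j+1$. By induction, at most $n$ steps are taken and all the points $z^i$ lie in $A\cap B(z^0,ns)$.

Let $j$ be the final index and $\Sigma:=\operatorname{conv}\{z^0,\dots,z^j\}$, which is a simplex. Lemma 3.3 gives $F(z^0)\preceq\cdots\preceq F(z^j)$, so $\Sigma\subset L(z^j)$. The stopping test gives
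$$\langle\pm\Pi_{V_j^\perp}(e_i),\,u-z^j\rangle\le0,\qquad\forall u\in M(z^j)\cap A,\quad i=1,\dots,n.$$
The vectors $\Pi_{V_j^\perp}(e_i)$ span $V_j^\perp$. Therefore
$$L(z^j)\subset M(z^j)\cap A\subset z^j+V_j=\operatorname{aff}(\Sigma).\qquad■$$

We now turn to optimization over $L(x)$. Fix $x^0\in\mathbb{R}^n$, $x\in\operatorname{dom}(F)$ and $\mu>0$, and let
$$\varphi(u):=f(u)+\frac\mu2\|u-x^0\|^2,\qquad\varphi^*:=\min_{u\in L(x)}\varphi(u).$$
By strong convexity, the minimum is attained at a unique point $y^*$. For an integer $j\ge1$, consider
$$\pi_j(a):=\langle a,\bar w\rangle+2^j\max_{w\in C\cup\{0\}}\langle a-F(x),w\rangle,\qquad a\in\mathbb{R}^m.$$
This function is convex, nondecreasing for $\preceq$, and $(1+2^j)$-Lipschitz. Define, with value $+\infty$ outside $\operatorname{dom}(F)$,
$$\Phi^j(u):=\pi_j(F(u))+\frac\mu2\|u-x^0\|^2,\qquad\Phi^j_y(u):=\pi_j(F_y(u))+\frac\mu2\|u-x^0\|^2.$$
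Both functions are closed and $\mu$-strongly convex. Moreover, $\Phi^j_y\le\Phi^j$ with equality at $y$, and $\Phi^j=\varphi$ on $L(x)$. For $y\in\operatorname{dom}(F)$ and $\alpha>0$, set

$$p:=\arg\min_u\Big\{\Phi^j_y(u)+\frac1{2\alpha}\|u-y\|^2\Big\},\qquad v:=\frac{y-p}\alpha,\qquad\ell:=\Phi^j_y(p)-\frac{\|v\|^2}{2\mu}. \tag{5}$$

This subproblem has the same max-type form as the one in [2]. Since $v\in\partial\Phi^j_y(p)$, strong convexity and the subgradient inequality give

$$\ell\le\min\Phi^j_y\le\varphi^*,\qquad\Phi^j_y(p)+\alpha\|v\|^2\le\Phi^j(y). \tag{6}$$

The next procedure combines an exterior penalty, the backtracking test of [1, 2], and the classical device of restoring feasibility by moving toward an interior point [20].

---

**Proximal Gradient Procedure**

**Step 0.** Input $x$, a frame $\Sigma$ for $x$, and $\mu>0$. Set $A=\operatorname{aff}(\Sigma)$, $j=1$, $y=x$ and $\alpha=1$.

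**Step 1.** Compute $(p,v,\ell)$ by (5). If $\Phi^j(p)\le\ell+2^{-j}$, go to Step 3.

**Step 2.** If
$$\Phi^j(p)\le\Phi^j_y(p)+\frac1{2\alpha}\|p-y\|^2, \tag{7}$$
set $y\leftarrow p$ and $\alpha\leftarrow1$. Otherwise, set $\alpha\leftarrow\alpha/2$. Return to Step 1.

**Step 3.** If one of the points $u=(1-t)\Pi_A(p)+t\,b(\Sigma)$, with $t\in\{2^{-1},\dots,2^{-j}\}$, satisfies
$$F(u)\preceq F(x)\qquad\text{and}\qquad\varphi(u)\le\ell+\mu^2, \tag{8}$$
stop and output $u$. Otherwise, set $j\leftarrow j+1$, $y\leftarrow x$, $\alpha\leftarrow1$ and return to Step 1.

**end**

---

**Proposition 3.5** *The proximal gradient procedure stops after finitely many steps. Its output satisfies $u\in L(x)$ and $\varphi(u)\le\varphi^*+\mu^2$.*

*Proof.* The second statement follows from (6) and (8). We prove the first in two parts.

*Part 1. For each $j$, Step 3 is reached.* Suppose that it is not. By (6), each trial satisfying (7) gives

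$$\Phi^j(p)\le\Phi^j(y)-\frac\alpha2\|v\|^2. \tag{9}$$

Hence all the points $y$ lie in the compact set $\{\Phi^j\le\Phi^j(x)\}$. The function $\langle H(\cdot),\bar w\rangle$ has an affine minorant, so there is $c>0$ such that every trial satisfies
$$\frac\mu2\|p-x^0\|^2-c(1+\|p\|)\le\Phi^j_y(p)\le\Phi^j(x).$$
Thus all the points $y$ and $p$ lie in one ball, on which $J_G$ is uniformly continuous. Consequently, there is a nondecreasing function $\omega$, bounded by some $\bar\omega>0$ and with $\omega(s)\to0$ as $s\downarrow0$, such that
$$\Phi^j(p)-\Phi^j_y(p)\le\omega(s)\,s,\qquad\text{where } s:=\|p-y\|=\alpha\|v\|\le\|v\|.$$

The test in Step 1 always fails, so $2^{-j}<\bar\omega\|v\|+\|v\|^2/(2\mu)$. Hence $\|v\|\ge v_0$ in all trials, for some $v_0>0$. If a trial violates (7), then $\omega(s)>\|v\|/2\ge v_0/2$. This implies both $s\ge s_0$, for a constant $s_0>0$, and $\|v\|<2\bar\omega$. Such a trial therefore has $\alpha\ge s_0/(2\bar\omega)$.

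It follows that all stepsizes are bounded away from zero, so (7) holds infinitely often. By (9), $\Phi^j$ then decreases by a fixed amount infinitely often. This is impossible, because $\Phi^j$ is bounded below.

*Part 2. The test (8) is eventually satisfied.* Suppose that it is not, and let $(p^j,\ell_j)$ be the values of $(p,\ell)$ with which Step 3 is entered. Then

$$\varphi(p^j)+2^j\max_{w\in C\cup\{0\}}\langle F(p^j)-F(x),w\rangle\le\ell_j+2^{-j}\le\varphi^*+2^{-j}. \tag{10}$$

Since $\varphi$ is coercive and bounded below, $\{p^j\}$ is bounded and the maximum in (10) tends to zero. By lower semicontinuity, every accumulation point of $\{p^j\}$ lies in $L(x)$ and has $\varphi$-value at most $\varphi^*$. Hence $p^j\to y^*$. Using (10) and lower semicontinuity again, we get $\ell_j\to\varphi^*$.

Fix $t=2^{-i}$, $i\ge1$, such that $t\,(\varphi(b(\Sigma))-\varphi^*)<\mu^2$. The point $\hat u:=(1-t)y^*+t\,b(\Sigma)$ lies in the relative interior of $L(x)$ and satisfies $\varphi(\hat u)<\varphi^*+\mu^2$. The points $(1-t)\Pi_A(p^j)+t\,b(\Sigma)$ belong to $A=\operatorname{aff}(L(x))$ and converge to $\hat u$. Since $\varphi$ is finite and convex on $L(x)$, it is continuous at $\hat u$ relative to $A$. These points therefore satisfy (8) for large $j$, a contradiction. ■

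## 4 The Descent Method and Convergence Analysis

Each iteration of the method descends almost to the bottom of the current level set, and then climbs slightly in order to obtain a new frame.

---

**Framed Descent Method (FDM)**

**Step 0.** Let $x^0\in\operatorname{dom}(F)$ and a frame $\Sigma_0$ for $x^0$ be given. Set $k=0$.

**Step 1.** If $\Sigma_k$ is a point, stop. Otherwise, choose $\mu_k\in(0,1]$ and set
$$A_k:=\operatorname{aff}(\Sigma_k),\qquad\varphi_k:=f+\frac{\mu_k}2\|\cdot-x^0\|^2.$$

**Step 2.** Apply the proximal gradient procedure to $(x^k,\Sigma_k,\mu_k)$ to obtain
$$y^k\in L(x^k)\qquad\text{with}\qquad\varphi_k(y^k)\le\min_{L(x^k)}\varphi_k+\mu_k^2. \tag{11}$$

**Step 3.** Set
$$\eta_k:=\frac{\mu_k^2}{\max\{1,\ \max_{\Sigma_k}\varphi_k-\varphi_k(y^k)\}},\qquad S_k:=(1-\eta_k)y^k+\eta_k\Sigma_k,\qquad\delta_k:=\frac{r(S_k)}{n+1}.$$

**Step 4.** Choose $z\in A_k\cap B(b(S_k),\delta_k)$ and $s\in(0,\delta_k]$, and compute
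$$(x^{k+1},\Sigma_{k+1}):=\mathrm{Asc}(A_k,z,s).$$
Set $k\leftarrow k+1$ and return to Step 1.

**end**

---

We make three remarks. First, the maximum over $\Sigma_k$ is attained at a vertex, and the choices $\mu_k=2^{-k}$, $z=b(S_k)$, $s=\delta_k$ give a deterministic method.

Second, Lemma 3.2 supplies $\Sigma_0$ when $x^0$ is not weakly efficient. Any other point of $\operatorname{dom}(F)$ can be used after an arbitrarily small perturbation. It suffices to apply Proposition 3.4 with $A=\operatorname{aff}(\operatorname{dom}(F))$, a nearby relative interior point of $\operatorname{dom}(F)$, and a small $s$.

Third, if the method stops, then $L(x^k)=\{x^k\}$ and $x^k$ is efficient. We therefore consider only infinite runs below.

**Proposition 4.1** *The FDM is well defined, each iteration uses finitely many evaluations, and (2) holds. Moreover, for all $k\in\mathbb N$ and $u\in L(x^k)$,*

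$$f(x^{k+1})+\frac{\mu_k}2\|x^{k+1}-x^0\|^2\le f(u)+\frac{\mu_k}2\|u-x^0\|^2+2\mu_k^2. \tag{12}$$

*Proof.* Assume that $\Sigma_k$ is a frame for $x^k$. Proposition 3.5 yields (11). Since $\eta_k\in(0,1]$, convexity gives $S_k\subset L(x^k)$ and
$$\max_{S_k}\varphi_k\le\varphi_k(y^k)+\mu_k^2\le\min_{L(x^k)}\varphi_k+2\mu_k^2.$$
Since $\operatorname{aff}(S_k)=A_k$, the choice of $\delta_k$ gives $A_k\cap B(z,ns)\subset S_k$. Every $z'\in S_k$ satisfies $L(z')\subset L(x^k)\subset A_k$. By Proposition 3.4, $x^{k+1}\in S_k$ and $\Sigma_{k+1}$ is a frame for $x^{k+1}$. All the assertions follow by induction. ■

We can now prove the main result. Its hypothesis (3) is the one used in [2]. Since $\Omega=\bigcap_kL(x^k)$ is an intersection of nested closed sets, it contains every accumulation point of $\{x^k\}$. Thus (3) holds whenever $L(x^0)$ is bounded, and no descent sequence can converge without it.

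**Theorem 4.2** *Let the FDM start from a point with a frame, for instance from any $x^0\in\operatorname{dom}(F)$ that is not weakly efficient. Assume that $\mu_k\to0$ and that (3) holds. Then $\{x^k\}_{k\in\mathbb N}$ converges to $\bar x:=\Pi_\Omega(x^0)$, this point is an efficient solution of problem (1), and*

$$\|F(x^{k+1})-F(\bar x)\|\le\kappa\,\mu_k\Big(\frac12\|\bar x-x^0\|^2+2\mu_k\Big),\qquad\forall k\in\mathbb N. \tag{13}$$

*Proof.* The set $\Omega$ is nonempty, closed and convex, so $\bar x$ is well defined. Since $f(\bar x)\le f(x^{k+1})$, inequality (12) with $u=\bar x$ gives
$$\|x^{k+1}-x^0\|^2\le\|\bar x-x^0\|^2+4\mu_k.$$
Hence the sequence is bounded. Each accumulation point belongs to $\Omega$ and is no farther from $x^0$ than $\bar x$ is. By uniqueness of the projection, $x^k\to\bar x$.

Now let $u\in L(\bar x)$. Then $u\in L(x^k)$ for all $k$, and (12) gives

$$f(\bar x)\le f(x^{k+1})\le f(u)+\frac{\mu_k}2\|u-x^0\|^2+2\mu_k^2. \tag{14}$$

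Letting $k\to+\infty$, we obtain $f(\bar x)\le f(u)$. Thus $\Delta(\bar x)=0$, and $\bar x$ is efficient by Lemma 2.1. Finally, (13) follows from (14) with $u=\bar x$ and Lemma 2.1. ■

Estimate (13) does not account for the work inside an iteration. We close the section by counting *evaluations*, that is, points at which $G$ and $J_G$ are computed. Assume that $L(x^0)\subset B(x^0,R)$ for a known $R>0$, and set $r_k:=r(\Sigma_k)$. The number
$$\beta:=1+R^2+f(x^0)-\min_{u\in B(x^0,R)}\langle F_{x^0}(u),\bar w\rangle$$
is available after the evaluation at $x^0$. By (4), it bounds the oscillation of every $\varphi_k$ on $L(x^0)$.

The proofs above use Step 2 only through (11). We may therefore carry out this step by the classical method of centers of gravity; see [17].

**Lemma 4.3** *If $L(x^0)\subset B(x^0,R)$, then a point satisfying (11) can be found with at most $3n\ln\big(\beta R/(\mu_k^2r_k)\big)+1$ evaluations.*

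*Proof.* Volumes and half-spaces are taken in $A_k$. Start with $E_0:=A_k\cap B(x^0,R)$. Given $E_i$, evaluate $G$ and $J_G$ at its centroid $c^i$, and define
$$W_i:=\begin{cases}\{u\in A_k\mid F_{c^i}(u)\preceq F(x^k)\},&c^i\notin L(x^k),\\[2pt]\{u\in A_k\mid\langle F_{c^i}(u),\bar w\rangle+\frac{\mu_k}2\|u-x^0\|^2<\varphi_k(c^i)\},&c^i\in L(x^k).\end{cases}$$
This set is convex and does not contain $c^i$. Let $E_{i+1}$ be the intersection of $E_i$ with a closed half-space that contains $W_i$ and has $c^i$ on its boundary. By (4), a point $u\in L(x^k)$ can be removed at this step only if $c^i\in L(x^k)$ and $\varphi_k(c^i)\le\varphi_k(u)$.

Let $y^*$ minimize $\varphi_k$ on $L(x^k)$, and put $t:=\mu_k^2/\beta$. All points of $T:=(1-t)y^*+t\Sigma_k\subset E_0$ satisfy (11). Since $T$ contains a ball of $A_k$ of radius $tr_k\le R$, we have $\operatorname{vol}(T)\ge(tr_k/R)^n\operatorname{vol}(E_0)$.

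Let $N:=\lfloor3n\ln(R/(tr_k))\rfloor+1$. Lemma 2.2 and $1-1/e<e^{-1/3}$ give $\operatorname{vol}(E_N)<\operatorname{vol}(T)$. Hence some point of $T$ has been removed. The best of the centroids $c^0,\dots,c^{N-1}$ that lie in $L(x^k)$ therefore satisfies (11). ■

**Theorem 4.4** *Assume that $L(x^0)\subset B(x^0,R)$. Run the FDM with Step 2 performed as in Lemma 4.3 and with*
$$\mu_{-1}:=\min\{1/2,\ 1/(\beta R)\},\qquad\mu_k:=\min\{r_k,\ \mu_{k-1}^2\}.$$
*Then the iterates converge to an efficient point $\bar x$, and $\|F(x^k)-F(\bar x)\|\le\kappa\,\Delta(x^k)$. Counting the evaluations made after Step 0, the following statements hold:*

*(i) if $x^{k+1}$ is produced after $N_k$ evaluations in total, then*
$$\Delta(x^{k+1})\le(R^2+1)\,e^{-N_k/(34n)};$$

*(ii) assume that $\mathcal K$, $H$ and the restriction of $G$ to $B(x^0,R)$ are globally subanalytic. Let $(z,s)$ in Step 4 be drawn uniformly from its range, and let all other choices follow fixed measurable rules. Then, almost surely, there are $c>0$ and $\lambda\in(0,1)$, depending on the problem and on the run, such that for every $N$ the last iterate $x$ available after $N$ evaluations satisfies $\Delta(x)\le c\lambda^N$.*

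*Proof.* The opening assertions follow from Theorem 4.2 and Lemma 2.1. Since $\mu_k\le1/4$ and $L(x^{k+1})\subset L(x^k)$, inequality (12) gives

$$\Delta(x^{k+1})\le(R^2+1)\,\mu_k. \tag{15}$$

(i) Steps 3 and 4 use at most $2(n+1)$ evaluations. We have $r_k\ge\mu_k$, $\beta R\le1/\mu_k$ and $\ln(1/\mu_k)\ge1$. By Lemma 4.3, iteration $k$ uses at most
$$12n\ln(1/\mu_k)+2n+3\le17n\ln(1/\mu_k)$$
evaluations. The numbers $\ln(1/\mu_k)$ at least double at each iteration, so

$$N_k\le34n\ln(1/\mu_k). \tag{16}$$

Combining (15) and (16) proves (i).

(ii) We claim that, almost surely, there is $q$ such that $\mu_{k+1}\ge\mu_k^q$ for all $k$.

Fix $k_0$ and condition on the run up to the beginning of iteration $k_0$. Let $A:=A_{k_0}$, $d:=\dim A$, and
$$D:=\{(z,s)\in A\times(0,+\infty)\mid A\cap B(z,ns)\subset L(x^{k_0})\}.$$
The set $D$ is bounded, and Proposition 3.4 applies at each of its points. Let $g(z,s):=r(\Sigma)>0$, where $\Sigma$ is the simplex returned by $\mathrm{Asc}(A,z,s)$. The ascent procedure takes at most $n$ steps. Each is described by a first-order formula in $\mathcal K$, $H$ and the restrictions of $G$ and $J_G$ to $B(x^0,R)$. Hence $g$ is globally subanalytic. Let $\gamma$ be the exponent given by Lemma 2.3, and set $q:=(3d+4)/\gamma$.

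If $k\ge k_0$ and $A_k=A$, then $(z,s)$ is uniform on a subset of $D$ whose volume is a fixed multiple of $\delta_k^{d+1}$. Moreover,
$$\delta_k=\frac{\eta_kr_k}{n+1}\ge\frac{\mu_k^3}{(n+1)\beta}.$$
Given the past, the probability that $A_k=A$ and $r_{k+1}<\mu_k^q$ is therefore at most
$$c'\mu_k^{q\gamma-3(d+1)}=c'\mu_k\le c'\,2^{-k},$$
with $c'$ independent of $k$. By the Borel–Cantelli lemma, almost surely this event occurs for only finitely many $k$. The conclusion holds simultaneously for all $k_0\in\mathbb N$.

The affine sets $A_k$ are nested, so they are constant from some $k_0$ on. Thus $\mu_{k+1}\ge\mu_k^{\max\{q,2\}}$ for all large $k$. Enlarging $q$ proves the claim.

Finally, if $N_k\le N<N_{k+1}$, then (16) and the claim give $N\le34nq\ln(1/\mu_k)$. By (15), $\Delta(x^{k+1})\le(R^2+1)e^{-N/(34nq)}$. The finitely many $N<N_0$ are absorbed in $c$. ■

Statement (ii) covers, for example, real analytic $G$, $\ell_1$-regularizers and semialgebraic constraints in $H$, and polyhedral, second-order or semidefinite ordering cones.

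## 5 Limits of First-Order Descent Methods

This section shows that the unusual features of the FDM are forced. Let $H=0$.

A *deterministic first-order descent method* evaluates $(F,J_F)$ at points $q^0=x^0,q^1,\dots$, each determined by the earlier answers. After each evaluation it may declare an evaluated point to be its next iterate, subject to (2). A method that stops is regarded as repeating its last query. It is a *span method* if
$$q^{j+1}\in x^0+\sum_{i\le j}\operatorname{range}\big(J_F(q^i)^\top\big),\qquad\forall j\in\mathbb N.$$
The methods of [2, 8, 9, 15] are of this type. We say that a method *fails* on a problem if its iterates stay at a positive distance from the set of efficient points.

We use a resisting oracle [17] and, as in [11], smoothing by infimal convolution. The next lemma shows that the oracle only has to decide which queries are minimizers.

**Lemma 5.1** *Let $X_0\supset X_1\supset\cdots$ be nonempty compact convex sets, where $X_j$ may be chosen after $q^j$ is known. Assume that $q^i\in X_i$ implies $q^i\in X_j$ for all $j$. Then each query $q^j$ can be answered, using only $q^0,\dots,q^j$ and $X_0,\dots,X_j$, so that the following statements hold:*

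*(i) all answers are the values and gradients of one convex function $g$, which has a $1$-Lipschitz gradient, satisfies $g\ge\frac13\operatorname{dist}^2(\cdot,X_0)$, and has zero set $\bigcap_jX_j$;*

*(ii) if $X_0,\dots,X_j$ are balls centered on $\mathbb{R}e_1$ and $q^j\in\mathbb{R}e_1$, then $\nabla g(q^j)\in\mathbb{R}e_1$.*

*Proof.* We construct $\epsilon_0=1$ and $\epsilon_j\in(0,1]$, and set
$$h_j:=\max_{i\le j}\epsilon_i\operatorname{dist}^2(\cdot,X_i),\qquad p^j:=\arg\min_u\Big\{h_j(u)+\frac12\|u-q^j\|^2\Big\}.$$
The answer to $q^j$ is the value $h_j(p^j)+\frac12\|p^j-q^j\|^2$ and the gradient $q^j-p^j$.

If $q^i\in X_i$, then $p^i=q^i$ belongs to every $X_j$. If $q^i\notin X_i$, then $p^i\notin X_i$, because $q^i-p^i\in\partial h_i(p^i)$ and $\partial h_i=\{0\}$ on $X_i$. In the latter case $h_i(p^i)>0$. We can therefore choose $\epsilon_j$ so small that
$$\epsilon_j\operatorname{dist}^2(p^i,X_j)\le h_i(p^i),\qquad\forall i<j.$$

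The function $h:=\sup_jh_j$ is convex. It is finite, since $h\le\|\cdot-a\|^2$ for any $a\in\bigcap_jX_j$, and its zero set is $\bigcap_jX_j$. Also $h\ge h_i$, with equality at $p^i$, so $p^i$ minimizes $h+\frac12\|\cdot-q^i\|^2$. Hence the Moreau envelope
$$g(q):=\min_u\Big\{h(u)+\frac12\|u-q\|^2\Big\}$$
reproduces all the answers. It is convex, has a $1$-Lipschitz gradient, and has the same zero set as $h$. It is at least the envelope of $h_0$, which equals $\frac13\operatorname{dist}^2(\cdot,X_0)$. This proves (i).

In (ii), $h_j$ is invariant under the orthogonal maps that fix $e_1$. By uniqueness, so is $p^j$. Hence $p^j\in\mathbb{R}e_1$. ■

**Theorem 5.2** *Let $m,n\ge2$, and consider problems (1) with $H=0$, a $2$-Lipschitz Jacobian and $L(x^0)\subset B(0,6)$. For every deterministic first-order descent method, the following statements hold:*

*(i) it fails on such a problem with a weakly efficient starting point;*

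*(ii) if it is a span method and $n\ge3$, it fails on such a problem with a starting point that is not weakly efficient;*

*(iii) there is such a problem, with a starting point that is not weakly efficient, on which either it fails or all iterates declared within the first $n$ evaluations are at distance greater than $1$ from the efficient set.*

*Proof.* A two-dimensional subspace that meets $\operatorname{int}(\mathcal K)$ intersects $\mathcal K$ in a cone generated by two linearly independent unit vectors $a_1,a_2$. We take $F=g_1a_1+g_2a_2$. Then $F(u)\preceq F(x)$ if and only if $g_i(u)\le g_i(x)$ for $i=1,2$, and likewise for the strict relations.

The functions $g_1$ and $g_2$ come from Lemma 5.1, applied to sets $X_j$ and $Z_j\subset X_j$, respectively, with $X_0=B(0,2)$ and $Z_0=B(0,1)$. Both vanish on $Z:=\bigcap_jZ_j$ and $g_2>0$ elsewhere, so $Z$ is the efficient set.

We use $x^0=2e_1$ in (i) and $x^0=3e_1$ in (ii) and (iii). In both cases $g_2(x^0)\le\frac12\operatorname{dist}^2(x^0,Z)\le8$. The lower bound on $g_2$ then gives $L(x^0)\subset B(0,6)$. The point $3e_1$ is not weakly efficient, because $g_1$ and $g_2$ are positive there.

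The sets are chosen by two rules.

*Rule 1.* Keep $X_j=X_0$. Let $Z_j\subset Z_{j-1}$ be a ball of positive radius, centered on $\mathbb{R}e_1$, that does not contain $q^j$.

This rule is used until the current iterate belongs to $X_0$. If that never happens, all iterates are at distance greater than $1$ from $Z$, and the method fails. Otherwise, let $Q$ be the convex hull of the points of $X_0$ evaluated up to that moment. If $\dim Q\ge n-1$, we keep Rule 1 forever. If $\dim Q\le n-2$, we switch permanently to the next rule.

*Rule 2.* Let $Z_j\subset Z_{j-1}$ be a ball of positive radius disjoint from the proper affine set $\operatorname{aff}(Q\cup\{q^j\})$. Set $X_j:=\operatorname{conv}(Q\cup Z_j)$.

Under Rule 2, $q^j\in X_j$ only if $q^j\in Q$. Indeed, if $q^j=(1-t)a+tz$ with $a\in Q$, $z\in Z_j$ and $t>0$, then $z\in\operatorname{aff}(Q\cup\{q^j\})$, which is excluded. Since also $q^j\notin Z_j$ for every $j$, the hypotheses of Lemma 5.1 hold for both families of sets.

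Whenever Rule 2 is used, the method fails. At the switch, its current iterate lies in $Q$, where $g_1=0$. By (2), all later iterates are evaluated points with $g_1=0$, and all such points lie in $Q$. The compact sets $Q$ and $Z$ are disjoint.

(i) The point $x^0=2e_1$ lies in $X_0$, so Rule 2 applies at once with $Q=\{x^0\}$. This point minimizes $g_1$ and is therefore weakly efficient.

(ii) By Lemma 5.1(ii) and induction, all queries made under Rule 1 lie on $\mathbb{R}e_1$. If an iterate enters $X_0$, then $\dim Q\le1\le n-2$. The method thus fails in either case.

(iii) If the method does not fail, then $\dim Q\ge n-1$. Hence at least $n$ points of $X_0$, in addition to $x^0$, were evaluated before an iterate in $X_0$ was declared. All earlier iterates are at distance greater than $1$ from $Z$. ■

## 6 Concluding Remarks

For convex composite vector problems, an explicit descent method can converge to an efficient solution under the assumptions that gave weak efficiency in [2], provided that it does not start at a weakly efficient point. Theorem 5.2 explains why the deterministic gradient-based descent schemes cannot do so in general. Before accepting a weakly efficient point, a method may have to explore directions that no observed gradient indicates. The ascent procedure does this with at most $n+1$ evaluations, and a cost of order $n$ is unavoidable for deterministic methods.

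The results concern exact arithmetic, and the complexity bounds count evaluations of $G$ and $J_G$, not the cost of projections or centroids. For general convex data, Theorem 4.4(i) relates the accuracy of each iterate to the work spent, but it does not bound the wait for the next iterate, which depends on the radius of the frame. Whether some descent method admits a bound on this wait that is uniform over all convex problems remains open.

## References

[1] Beck A, Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci. 2009; 2(1):183–202.

[2] Bello-Cruz Y, Melo JG, Serra RVG. A proximal gradient splitting method for solving convex vector optimization problems. Optimization. 2022; 71(1):33–53.

[3] Benson HP. Existence of efficient solutions for vector maximization problems. J Optim Theory Appl. 1978; 26(4):569–580.

[4] Bonnel H, Iusem AN, Svaiter BF. Proximal methods in vector optimization. SIAM J Optim. 2005; 15(4):953–970.

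[5] Borwein JM, Wolkowicz H. Regularizing the abstract convex program. J Math Anal Appl. 1981; 83(2):495–530.

[6] Comte G, Yomdin Y. Tame geometry with application in smooth analysis. Lecture Notes in Mathematics 1834. Berlin: Springer; 2004.

[7] van den Dries L, Miller C. Geometric categories and o-minimal structures. Duke Math J. 1996; 84(2):497–540.

[8] Fliege J, Svaiter BF. Steepest descent methods for multicriteria optimization. Math Methods Oper Res. 2000; 51(3):479–494.

[9] Graña-Drummond LM, Svaiter BF. A steepest descent method for vector optimization. J Comput Appl Math. 2005; 175(2):395–414.

[10] Grünbaum B. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J Math. 1960; 10(4):1257–1261.

[11] Guzmán C, Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J Complexity. 2015; 31(1):1–14.

[12] Hu Z, Ho K, Yu Y. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452; 2026.

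[13] Hu Z, Yu Y. Leveraging variable sparsity to refine Pareto stationarity in multi-objective optimization. International Conference on Learning Representations; 2025.

[14] Lin Y, Liu T, Lourenço BF. Facial reduction for nice (and non-nice) convex programs. Preprint, Optimization Online; 2025.

[15] Lucambio Pérez LR, Prudente LF. Nonlinear conjugate gradient methods for vector optimization. SIAM J Optim. 2018; 28(3):2690–2720.

[16] Miyazaki Y, Ito M, Yagishita S. A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization. arXiv:2608.02201; 2026.

[17] Nemirovsky AS, Yudin DB. Problem complexity and method efficiency in optimization. New York: Wiley; 1983.

[18] Quinton P, Rey V. Jacobian descent for multi-objective optimization. arXiv:2406.16232; 2024.

[19] Tanabe H, Fukuda EH, Yamashita N. Proximal gradient methods for multiobjective optimization and their applications. Comput Optim Appl. 2019; 72(2):339–361.

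[20] Veinott AF. The supporting hyperplane method for unimodal programming. Oper Res. 1967; 15(1):147–152.
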